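# Spectral Steepest Descent on Arbitrary Closed Sets: Optimal Rates without Curvature or a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained variants of Muon keep each weight matrix on a prescribed set, often a sphere of the Frobenius or spectral norm. An, Li, Goldfarb and Ma proved an $O(T^{-1/4})$ rate for one such method, MACRO, on compact $C^3$ manifolds. The spectral sphere is not such a manifold, and we show that MACRO can cycle on it forever, far from the only stationary point. We then remove the manifold hypothesis. Replacing the tangent projection by a stored projection residual gives a single-loop method that works on every closed set, with one matrix sign and one projection per step. Under noise with a finite $p$-th moment, $1<p\le2$, it reaches $\varepsilon$-stationarity in the nuclear norm with
$$O\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+d\,(\sigma/\varepsilon)^{p/(p-1)}\Big)\Big)$$
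stochastic gradients in expectation, where $d$ is the smaller matrix dimension. The hidden constant is absolute, so the bound does not depend on the constraint set. We prove a matching lower bound for randomized algorithms on spectral and Frobenius spheres of sufficiently large radius and width.

## 1 Introduction

Muon [2] orthogonalizes its momentum before each step. Several recent optimizers also keep the weights on a sphere or another structured set [1, 3, 4]. Among them, MACRO [1] has a single loop and a stochastic guarantee: on a compact $C^3$ manifold, under bounded variance, the nuclear norm of the Riemannian gradient decays as $O(T^{-1/4})$ [1, Theorem 1].

This guarantee has three limitations. First, it excludes the spectral sphere, one of the two constraints on which the experiments of [1] concentrate. That set has corners wherever the top singular value is repeated. Second, the proof uses the smoothness of the loss composed with the projection, and the available bound on that constant involves the curvature of the manifold and the size of the gradient [4, Proposition 4.3]. Third, the dependence on dimension is unspecified.

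Later work addresses parts of this. Yang and Lai [4] handle closed sets by switching to projected gradient descent near nonsmooth points, but that result is asymptotic and uses exact gradients. The optimal dimension dependence of Muon is now known for unconstrained problems [5, 6]. Appendix A discusses further related work. The following question remains.

> *Can a single-loop Muon-type method handle any constraint set at the sample cost of the unconstrained problem?*

We show that it can, provided nearest points of the set are computable. Our contributions are as follows.

1. **Convergence on Every Closed Set (Section 3).** A variant of MACRO attains the optimal unconstrained sample complexity with no smoothness, compactness or convexity of the constraint. Heavy-tailed noise is allowed.
2. **Failure of the Tangent Projection (Section 4.1).** The conclusion of [1, Theorem 1] does not extend to the spectral sphere, even for a linear loss on $2\times2$ matrices. Both the stationarity measure and the algorithm have to change.
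3. **Optimality on the Spheres (Section 4.2).** We prove a matching lower bound on the spectral and Frobenius spheres themselves.

The table compares sample complexities for $\varepsilon\le\sigma$, with $p'=p/(p-1)$.

| Work | Constraint | Noise | Guarantee |
|---|---|---|---|
| MACRO [1] | compact $C^3$ manifold | $p=2$ | $O(\varepsilon^{-4})$, constant depends on the manifold |
| MCSD-PGD [4] | closed set | none | asymptotic |
| Minibatch proximal SGD [7] | closed set | $p=2$ | $O(d^2L\Delta\sigma^2\varepsilon^{-4})$, after conversion to the nuclear norm |
| Muon [5, 6] | none | $1<p\le2$ | $O(dL\Delta\varepsilon^{-2}(\sigma/\varepsilon)^{p'})$, optimal |
| **This paper** | **closed set** | $1<p\le2$ | $O(dL\Delta\varepsilon^{-2}(\sigma/\varepsilon)^{p'})$, optimal |

## 2 Notation and Preliminaries

**Notation.** Matrices lie in $\mathbb R^{m\times n}$, and $d=\min\{m,n\}$. We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius, nuclear and Schatten-$p$ norms. We use
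$$\|X\|_2\le\|X\|_F\le\|X\|_*\le d^{1/p'}\|X\|_{S_p},\qquad \|X\|_F^2\le d\|X\|_2^2 .$$
For a compact SVD $X=U\Sigma V^\top$, set $\operatorname{msign}(X)=UV^\top$, with $\operatorname{msign}(0)=0$. Nearest points and distances to sets refer to the Frobenius norm.

**Constraint Sets.** For a closed set $\mathcal M$, let $\mathcal P_{\mathcal M}$ be any Borel choice of a nearest point. It need not be continuous. The main examples are:

- **Frobenius sphere:** $\mathcal M_F(R)=\{W:\|W\|_F=R\}$.
- **Spectral sphere:** $\mathcal M_S(R)=\{W:\|W\|_2=R\}$.
- **Other sets:** oblique and Stiefel manifolds, norm balls, and matrices of bounded rank or sparsity.

**Stationarity.** The proximal normal cone at $W\in\mathcal M$ is
$$\mathcal N(W)=\{\lambda(Y-W):\ \lambda\ge0,\ W\text{ is a nearest point of }\mathcal M\text{ to }Y\}.$$
We measure stationarity of a loss $\mathcal L$ by
$$s(W)=\inf_{N\in\mathcal N(W)}\|\nabla\mathcal L(W)+N\|_* .$$
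The Fréchet, limiting and Clarke normal cones all contain $\mathcal N(W)$. An upper bound on $s$ therefore holds for those cones too.

Where $\mathcal M$ is locally a $C^2$ manifold, $\mathcal N(W)$ is the normal space. The Riemannian gradient $\nabla_{\mathcal M}\mathcal L$ is then the tangent projection of $\nabla\mathcal L+N$ for every $N\in\mathcal N(W)$. Hence
$$s(W)\le\|\nabla_{\mathcal M}\mathcal L(W)\|_*\le\sqrt d\,s(W).\tag{1}$$
For a hypersurface with unit normal $\Theta$, the factor $\sqrt d$ can be replaced by $1+\|\Theta\|_2\|\Theta\|_*$. This equals $2$ at smooth points of the spectral sphere. On the Frobenius sphere it is at most $1+\sqrt{\kappa(W)}$, where $\kappa(W)=d\|W\|_2^2/\|W\|_F^2$ is reported in [1] to stay of order one during training.

## 3 Constrained Training Algorithm and Parameter Selection

### 3.1 MACRO-N Algorithm and Convergence

The problem is to minimize $\mathcal L(W)$ over $W\in\mathcal M$, given stochastic gradients $G(W,\xi)$ at feasible points. For example, $G(W,\xi)=\nabla\ell(W,\xi)$ for a sample loss $\ell$. Fix $\rho>0$ and consider Robinson's normal map [8]:
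$$F(Y)=\nabla\mathcal L(W)+\rho(Y-W),\qquad W=\mathcal P_{\mathcal M}(Y).$$
By definition, $s(W)\le\|F(Y)\|_*$. Algorithm 1, which we call MACRO-N, applies the matrix sign to an estimate of $F$. It differs from MACRO in three ways.

- **Stored Residual:** The step is applied to an unprojected matrix $Y_t$, so the part removed by the projection is remembered. Gradients are evaluated only at the feasible weights $W_t$.
- **Normal Correction:** The normal vector $\rho(Y_t-W_t)$ is added to the momentum. This replaces the tangent projection and remains meaningful at corners.
- **Optional Sample Skipping:** A sample is drawn with probability $q$. The choice $q<1$ is used only when the noise level is below the target accuracy.

> **Algorithm 1: MACRO-N**
>
> **Input:** $\bar W\in\mathcal M$, an estimate $Z$ of $\nabla\mathcal L(\bar W)$, and parameters $\eta,\rho>0$, $\beta\in[0,1)$, $q\in(0,1]$, $T$.
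>
> Set $M_{-1}=Z$ and $Y_0=\bar W-Z/\rho$. For $t=0,\dots,T-1$:
>
> 1. $W_t=\mathcal P_{\mathcal M}(Y_t)$.
> 2. With probability $q$, set $M_t=\beta M_{t-1}+(1-\beta)G(W_t,\xi_t)$. Otherwise set $M_t=M_{t-1}$.
> 3. $\Phi_t=M_t+\rho(Y_t-W_t)$.
> 4. $Y_{t+1}=Y_t-\eta\operatorname{msign}(\Phi_t)$.
>
> **Output:** $\widehat W$, drawn uniformly from $W_0,\dots,W_{T-1}$.

The coins, the samples $\xi_t$ and $Z$ are mutually independent. MACRO's radius-dependent scaling is absorbed into $\eta$.

**Convergence analysis.** We work under the following hypotheses.

**Assumption 1.** The set $\mathcal M$ is nonempty and closed.

**Assumption 2.** The loss is differentiable on $\mathbb R^{m\times n}$, is bounded below by $\mathcal L^*$ on $\mathcal M$, and satisfies
$$\|\nabla\mathcal L(X)-\nabla\mathcal L(X')\|_*\le L\|X-X'\|_2$$
for some $L>0$ and all $X,X'$. For some $p\in(1,2]$ and all $W\in\mathcal M$,
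$$\mathbb E\,G(W,\xi)=\nabla\mathcal L(W),\qquad \mathbb E\|G(W,\xi)-\nabla\mathcal L(W)\|_{S_p}^p\le\sigma^p .$$

For $p=2$ this is the noise condition of [1]. It is also implied by the nuclear-norm moment condition of [5]. A gradient that is $L_F$-Lipschitz in the Frobenius norm satisfies the smoothness condition with $L\le dL_F$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho\ge4L$. Let $\Delta\ge\mathcal L(\bar W)-\mathcal L^*$, $\alpha=1-\beta$ and $\zeta^2=\mathbb E\|Z-\nabla\mathcal L(\bar W)\|_*^2<\infty$. Then Algorithm 1 satisfies*
$$
\begin{aligned}
\mathbb E\,s(\widehat W)&\le\frac1T\sum_{t=0}^{T-1}\mathbb E\|F(Y_t)\|_*\\
&\le3\Big(\frac{\Delta+\zeta^2/\rho}{\eta T}+\rho d\eta\Big)+10\Big(\frac{L\eta}{q\alpha}+\frac{\zeta}{q\alpha T}+\sigma(d\alpha)^{1/p'}\Big).
\end{aligned}\tag{2}
$$

The proof is in Appendix C.1. No curvature, diameter, spectral gap or gradient bound appears in (2).

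To compare with [1], take $p=2$ and $q=1$, and let $Z$ be one stochastic gradient, so that $\zeta^2\le d\sigma^2$. Use the schedule $\beta=1-T^{-1/2}$, $\eta=\eta_0T^{-3/4}$ of [1], together with $\rho=T^{1/4}$. Once $\rho\ge4L$, the bound becomes
$$\big(3\Delta/\eta_0+10L\eta_0+10\sigma\sqrt d\big)\,T^{-1/4}+O(T^{-1/2}).$$
By (1), this gives MACRO-N the $O(T^{-1/4})$ Riemannian-gradient guarantee of [1] on manifolds. The bound on $s$ holds on every closed set.

**Remark 1 (Limit points).** Small values of $F$ certify stationarity in the limit, even at corners. Fix $\rho$, and suppose $F(Y_j)\to0$ and $\mathcal P_{\mathcal M}(Y_j)\to W$. Then $Y_j\to W-\nabla\mathcal L(W)/\rho$. The nearest-point relation is closed, so $W$ is a nearest point to this limit. Thus $s(W)=0$.

### 3.2 Accuracy-Based Parameter Selection

For an accuracy $\varepsilon>0$, put $K=1+d(\sigma/\varepsilon)^{p'}$ and $\bar K=\max\{K,d\}$. Choose
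$$\rho=4L,\qquad \beta=1-\frac1K,\qquad q=\frac K{\bar K},\qquad \eta=\frac{\varepsilon}{L\bar K},\qquad T=\Big\lceil\frac{\bar KL\Delta}{\varepsilon^2}\Big\rceil.\tag{3}$$
To form $Z$, compute three independent averages of $\lceil K\rceil$ stochastic gradients at $\bar W$. Take either member of the pair that is closest in nuclear norm.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le\sqrt{L\Delta}$. With these choices, $\mathbb E\,s(\widehat W)\le226\,\varepsilon$. The expected number of stochastic gradients, including initialization, is at most*
$$\frac{8L\Delta}{\varepsilon^2}\Big(1+d\,(\sigma/\varepsilon)^{p'}\Big).$$

The proof is in Appendix C.2. If $\varepsilon\le\sigma$, then $q=1$, and each step uses one sample, one projection and one matrix sign. For $p=2$ the resulting rate is
$$\mathbb E\,s(\widehat W)=O\big((dL\Delta\sigma^2/T)^{1/4}\big),$$
with an absolute constant.

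## 4 Effects of the Sphere Constraints on Convergence

### 4.1 Corner Effect: Failure of the Tangent Projection

On $\mathcal M_S(1)$, MACRO uses the leading singular pair $\Theta_t=u_1v_1^\top$ of $W_t$ to form
$$\Phi_t=M_t-\langle M_t,\Theta_t\rangle\Theta_t,\qquad \widetilde W_t=W_t-\eta\operatorname{msign}(\Phi_t).\tag{4}$$
Here the numerical stabilizer is absorbed into $\eta$. The matrix $\widetilde W_t$ is then projected or rescaled onto the sphere.

An appendix of [1] argues that its theorem also applies to this set, because ties between singular values have probability zero. The next result shows that avoiding ties is not enough.

**Proposition 1.** *On $\mathcal M_S(1)\subset\mathbb R^{2\times2}$, let*
$$\mathcal L(W)=-\langle C,W\rangle,\qquad C=\begin{pmatrix}9&-1\\1&5\end{pmatrix}.$$
*The only point with $s=0$ is the global minimizer $W^\star=\operatorname{msign}(C)$. Moreover:*

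1. *At every point with a simple top singular value, $\|\nabla_{\mathcal M}\mathcal L(W)\|_*>5$.*
2. *For every $\eta\in(0,1]$ and $\beta\in[0,1)$, MACRO with exact gradients and zero initial momentum has an orbit of period two, under either return map. Both points of the orbit have a simple top singular value and satisfy $s(W)\ge2\sqrt3$ and $\|W-W^\star\|_2\ge1/\sqrt{50}$.*

The proof is in Appendix C.3. By part 1, no method can make the Riemannian gradient small on this example, whatever the noise. By part 2, MACRO has no vanishing bound on $s$ that is uniform over starting points. Corollary 1 gives such a bound for MACRO-N.

> **Key Takeaway:** A minimizer on the spectral sphere can require a normal vector of rank greater than one. The tangent projection subtracts a rank-one matrix, while the stored residual can have any rank.

### 4.2 Dimension Effect: A Matching Lower Bound

Assumption 1 allows $\mathcal M=\mathbb R^{m\times n}$, so the lower bound of [6] already shows that the noise term in Corollary 1 is optimal over all closed sets. A sphere could still be easier, because a normal vector may cancel the gradient. The next theorem rules this out for spheres of sufficient radius and width.

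**Theorem 2.** *There are absolute constants $c_0,C_0>0$, and constants $c_p>0$ depending only on $p$, with the following property. Let $d\ge1$, $L,\Delta>0$, $\sigma\ge0$, $p\in(1,2]$ and $0<\varepsilon\le c_0\sqrt{L\Delta}$. Let $\mathcal M\subset\mathbb R^{d\times n}$ be either*
$$\mathcal M_S(R)\ \text{ with }R\ge C_0\sqrt{\Delta/L},\qquad\text{or}\qquad \mathcal M_F(R)\ \text{ with }R\ge C_0\,d\sqrt{\Delta/L},$$
*where $n$ is sufficiently large in terms of the other parameters.*

*Consider a randomized algorithm that queries stochastic gradients at points of $\mathcal M$ and returns $\widehat W\in\mathcal M$. Suppose $\mathbb E\,s(\widehat W)\le\varepsilon$ on every instance that satisfies Assumption 2 with initial gap at most $\Delta$. Then on some such instance its expected number of queries is at least*
$$c_p\,\frac{L\Delta}{\varepsilon^2}\Big(1+d\,(\sigma/\varepsilon)^{p'}\Big).$$

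The proof is in Appendix C.4. The radius does not grow as $\varepsilon\to0$. Computation between queries is unrestricted, so the bound also covers double-loop methods such as SSO [3].

> **Key Takeaway:** On these spheres MACRO-N is minimax optimal in $L$, $\Delta$, $\sigma$, $\varepsilon$ and $d$ simultaneously. An inner solver cannot improve the order of its worst-case sample complexity.

## 5 Conclusions

Spectral steepest descent does not need a smooth constraint. With a stored projection residual, it attains the unconstrained sample complexity on every closed set. This is optimal on the spectral sphere, where the tangent-projection method can fail.

The guarantee requires a nearest-point projection and does not cover the cheaper radial rescaling used for the spectral sphere in the experiments of [1]. When $\varepsilon>\sigma$, the number of iterations can exceed the expected number of samples by a factor of up to $d$, and we do not know whether this is necessary. The lower bound concerns wide matrices. We have not evaluated the method experimentally.

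## Appendix A Related Works

**Muon with constraints.** MACRO [1] builds on the manifold steepest descent of Yang and Lai [4]. Closed-form spectral steps are known on several smooth matrix manifolds [16, 17], and conditional-gradient variants handle convex norm balls [18]. Yang and Lai point out that the spectral sphere is nonsmooth and that SSO [3] has no stationarity guarantee. Oikonomidis et al. [19] treat nonconvex constraints and heavy-tailed noise using anisotropic proximal steps. To our knowledge, their guarantee uses a gap function tied to the preconditioner and does not identify the optimal dimension dependence.

**Normal maps and envelopes.** The normal map is due to Robinson [8]. Qiu, Jiang and Milzarek [9] use it in Euclidean stochastic optimization, in a setting where the proximal map is Lipschitz. Our potential $\Psi$ is the forward–backward envelope [10] written in the variable $Y=U-\nabla\mathcal L(U)/\rho$. What we add is to let the momentum track the gradient of the smooth part of $\Psi$. That gradient moves slowly in the nuclear norm even when the projection jumps, and the resulting bias is absorbed by the descent term.

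**Momentum and lower bounds.** The momentum recursion follows [11], and the passage through the Schatten-$p$ norm follows [5]. The initialization is a three-point case of the robust selection rule in [15]. The hard instance adapts the chain of [12], the Bernoulli oracle and random rotation of [13], and the use of $d$ parallel chains in [5]. The additional step is to prevent the normals of a sphere from cancelling its gradient.

## Appendix B Algorithm Supplementary Materials

### B.1 Projections onto the Spheres

On the Frobenius sphere, $\mathcal P_{\mathcal M}(Y)=RY/\|Y\|_F$ for $Y\ne0$. On the spectral sphere, clip the singular values at $R$ if $\|Y\|_2\ge R$, and otherwise raise a largest singular value to $R$. Ties may be broken by any fixed rule.

### B.2 Normals of the Spectral Sphere

**Lemma 1.** *Let $W\in\mathcal M_S(R)$ and $N\in\mathcal N(W)$. Then either $\langle N,W\rangle=R\|N\|_*$, or $N=-\lambda uv^\top$ with $\lambda\ge0$ and $(u,v)$ a leading singular pair of $W$. In both cases $|\langle N,W\rangle|=R\|N\|_*$.*

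*Proof.* It suffices to treat $N=Y-W$, where $W$ is a nearest point to $Y$.

If $\|Y\|_2\ge R$, then $W$ is also the projection of $Y$ onto the convex spectral ball. Hence $\langle N,W\rangle=\max_{\|X\|_2\le R}\langle N,X\rangle=R\|N\|_*$.

If $\|Y\|_2<R$, raising the top singular value of $Y$ shows that $\|W-Y\|_F\le R-\|Y\|_2$. For a leading singular pair $(u,v)$ of $W$,
$$\langle W-Y,uv^\top\rangle\ge R-\|Y\|_2\ge\|W-Y\|_F.$$
Equality therefore holds in the Cauchy–Schwarz inequality, and $W-Y$ is a nonnegative multiple of $uv^\top$. ∎

## Appendix C Theoretical Supplementary Materials

### C.1 Proof of Theorem 1

Define
$$h(Y)=\max_U\Big\{\mathcal L(U)-\frac\rho2\|U-Y\|_F^2\Big\},\qquad \Psi(Y)=h(Y)+\frac\rho2\operatorname{dist}(Y,\mathcal M)^2,$$
where $U$ ranges over all matrices. By Assumption 2, $\nabla\mathcal L$ is also $L$-Lipschitz in the Frobenius norm. Thus $\frac\rho2\|\cdot\|_F^2-\mathcal L$ is strongly convex, and the maximizer $U(Y)$ exists and is unique. The convex conjugate of that function, evaluated at $\rho Y$, equals $h(Y)+\frac\rho2\|Y\|_F^2$. Hence $h$ is differentiable, and
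$$\nabla h(Y)=\rho\,(U(Y)-Y)=\nabla\mathcal L(U(Y)).\tag{5}$$
The second equality is the optimality condition, which characterizes $U(Y)$.

**Lemma 2 (Potential function).** *Let $W=\mathcal P_{\mathcal M}(Y)$ and $D(Y)=\nabla h(Y)+\rho(Y-W)$. For all matrices $Y,Y',H,Z$:*

- *(a) $\|\nabla h(Y)-\nabla h(Y')\|_*\le2L\|Y-Y'\|_2$.*
- *(b) $\|\nabla h(Y)-\nabla\mathcal L(W)\|_*\le\frac14\|D(Y)\|_*$, and hence $\|F(Y)\|_*\le\frac54\|D(Y)\|_*$.*
- *(c) $\Psi(Y+H)\le\Psi(Y)+\langle D(Y),H\rangle+\rho d\|H\|_2^2$.*
- *(d) $\Psi(Y)\ge\mathcal L^*$.*
- *(e) If $Y_0=\bar W-Z/\rho$ and $e=\|Z-\nabla\mathcal L(\bar W)\|_*$, then $\Psi(Y_0)\le\mathcal L(\bar W)+e^2/\rho$ and $\|Z-\nabla h(Y_0)\|_*\le2e$.*

*Proof.* Write $U=U(Y)$ and $U'=U(Y')$.

(a) By (5), $U-U'=Y-Y'+(\nabla\mathcal L(U)-\nabla\mathcal L(U'))/\rho$. Since $\rho\ge4L$,
$$\|U-U'\|_2\le\|Y-Y'\|_2+\tfrac14\|U-U'\|_2.$$
So $\|U-U'\|_2\le2\|Y-Y'\|_2$. Now apply (5) and Assumption 2.

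(b) By (5), $D(Y)=\rho(U-W)$. Therefore
$$\|\nabla\mathcal L(U)-\nabla\mathcal L(W)\|_*\le L\|U-W\|_2=\frac L\rho\|D(Y)\|_2\le\frac14\|D(Y)\|_*.$$
The second claim follows from $F(Y)=D(Y)+\nabla\mathcal L(W)-\nabla h(Y)$.

(c) Part (a) gives $h(Y+H)\le h(Y)+\langle\nabla h(Y),H\rangle+L\|H\|_2^2$. Since $W\in\mathcal M$,
$$\operatorname{dist}(Y+H,\mathcal M)^2\le\|Y+H-W\|_F^2\le\operatorname{dist}(Y,\mathcal M)^2+2\langle Y-W,H\rangle+d\|H\|_2^2.$$
Combine the two bounds and use $L+\rho d/2\le\rho d$.

(d) Taking $U=W$ in the definition of $h$ gives $\Psi(Y)\ge\mathcal L(W)\ge\mathcal L^*$.

(e) We have $\operatorname{dist}(Y_0,\mathcal M)\le\|Z\|_F/\rho$. Substituting $U=\bar W+H$ gives
$$
\begin{aligned}
\Psi(Y_0)&\le\max_H\Big\{\mathcal L(\bar W+H)-\langle Z,H\rangle-\frac\rho2\|H\|_F^2\Big\}\\
&\le\mathcal L(\bar W)+\max_H\Big\{e\|H\|_F-\frac{\rho-L}2\|H\|_F^2\Big\}\le\mathcal L(\bar W)+\frac{e^2}\rho.
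\end{aligned}
$$
Next put $\bar Y=\bar W-\nabla\mathcal L(\bar W)/\rho$. By (5), $U(\bar Y)=\bar W$ and $\nabla h(\bar Y)=\nabla\mathcal L(\bar W)$. Part (a) then gives $\|Z-\nabla h(Y_0)\|_*\le e+2Le/\rho\le2e$. ∎

We also use the Clarkson–McCarthy inequality [14]: for $1\le p\le2$,
$$\|A+B\|_{S_p}^p+\|A-B\|_{S_p}^p\le2\|A\|_{S_p}^p+2\|B\|_{S_p}^p.$$
If $A$ is fixed and $\mathbb EB=0$, Jensen's inequality gives $\mathbb E\|A-B\|_{S_p}^p\ge\|A\|_{S_p}^p$. Consequently,
$$\mathbb E\|A+B\|_{S_p}^p\le\|A\|_{S_p}^p+2\,\mathbb E\|B\|_{S_p}^p.\tag{6}$$

Write
$$g_t=\nabla h(Y_t),\qquad D_t=D(Y_t),\qquad E_t=M_t-g_t,\qquad \bar D=\frac1T\sum_{t<T}\mathbb E\|D_t\|_*.$$
The quantity $\bar D$ is finite, because $Y_0$ is square integrable, the steps are bounded, and $D$ grows at most linearly. Put $\gamma=q\alpha$ and
$$V=\frac{L\eta}\gamma+\frac\zeta{\gamma T}+\sigma(d\alpha)^{1/p'}.$$

**Lemma 3 (Momentum error).** *The iterates satisfy $\frac1T\sum_{t<T}\mathbb E\|E_t\|_*\le\frac14\bar D+2V$.*

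*Proof.* Let $a_t=\alpha$ if a sample is used at step $t$, and $a_t=0$ otherwise. Then $a_t$ is independent of the past and has mean $\gamma$. For the analysis, draw $\xi_t$ in both cases and put $\Xi_t=G(W_t,\xi_t)-\nabla\mathcal L(W_t)$.

Set $g_{-1}=g_0$, $\Lambda_{-1}=0$ and $B_{-1}=Z-g_0$. The momentum update gives $E_t=\Lambda_t+B_t$, where
$$
\begin{aligned}
\Lambda_t&=(1-a_t)\Lambda_{t-1}+a_t\Xi_t,\\
B_t&=(1-a_t)(B_{t-1}+g_{t-1}-g_t)+a_t\big(\nabla\mathcal L(W_t)-g_t\big).
\end{aligned}
$$

For the noise part, apply (6) conditionally on the past and on $a_t$. Since $(1-a_t)^p\le1-a_t$ and $\mathbb Ea_t^p=\gamma\alpha^{p-1}$,
$$\mathbb E\|\Lambda_t\|_{S_p}^p\le(1-\gamma)\,\mathbb E\|\Lambda_{t-1}\|_{S_p}^p+2\gamma\alpha^{p-1}\sigma^p.$$
By induction, $\mathbb E\|\Lambda_t\|_{S_p}^p\le2\alpha^{p-1}\sigma^p$. Hence $\mathbb E\|\Lambda_t\|_*\le2\sigma(d\alpha)^{1/p'}$.

For the bias part, note that $B_{t-1}$, $g_{t-1}$, $g_t$ and $W_t$ are determined before $a_t$ is drawn. Lemma 2(a) and (b) give
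$$\mathbb E\|B_t\|_*\le(1-\gamma)\,\mathbb E\|B_{t-1}\|_*+2L\eta+\frac\gamma4\,\mathbb E\|D_t\|_*.$$
Lemma 2(e) gives $\mathbb E\|B_{-1}\|_*\le2\zeta$. Summing over $t$ and rearranging,
$$\gamma\sum_{t<T}\mathbb E\|B_t\|_*\le2\zeta+2L\eta T+\frac{\gamma T}4\bar D.$$
Divide by $\gamma T$ and add the bound on $\Lambda_t$. ∎

*Proof of Theorem 1.* Let $O_t=\operatorname{msign}(\Phi_t)$. Since $\Phi_t=D_t+E_t$ and $\|O_t\|_2\le1$,
$$\langle D_t,O_t\rangle=\|\Phi_t\|_*-\langle E_t,O_t\rangle\ge\|D_t\|_*-2\|E_t\|_*.$$
Lemma 2(c) yields
$$\Psi(Y_{t+1})\le\Psi(Y_t)-\eta\|D_t\|_*+2\eta\|E_t\|_*+\rho d\eta^2.$$
Sum over $t$ and take expectations. Lemma 2(d), Lemma 2(e) and Lemma 3 give
$$\bar D\le\frac{\Delta+\zeta^2/\rho}{\eta T}+\rho d\eta+\frac12\bar D+4V.$$
Solving for $\bar D$ and applying Lemma 2(b),
$$\frac1T\sum_{t<T}\mathbb E\|F(Y_t)\|_*\le\frac54\bar D\le\frac52\Big(\frac{\Delta+\zeta^2/\rho}{\eta T}+\rho d\eta\Big)+10V.$$
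Together with $s(W_t)\le\|F(Y_t)\|_*$, this proves (2). ∎

### C.2 Proof of Corollary 1

Let $e_1,e_2,e_3$ be the nuclear-norm errors of the three averages, and let $b=\lceil K\rceil$. Iterating (6) gives
$$\mathbb Ee_i\le\frac{d^{1/p'}(2b\sigma^p)^{1/p}}b\le2\sigma(d/K)^{1/p'}\le2\varepsilon.$$
Let $\tilde e$ be the median of the three errors. The two best averages are within $2\tilde e$ of each other, so the closest pair is too. That pair contains one of the two best averages. Hence the error of $Z$ is at most $3\tilde e$.

Since $\tilde e^2\le e_1e_2+e_1e_3+e_2e_3$, independence gives $\zeta^2\le9\cdot3\cdot(2\varepsilon)^2=108\varepsilon^2$.

The choices (3) give $q\alpha=1/\bar K$, $\eta T\ge\Delta/\varepsilon$ and $q\alpha T\ge L\Delta/\varepsilon^2\ge1$. The five terms in (2) therefore satisfy
$$\frac{\Delta+\zeta^2/\rho}{\eta T}\le28\varepsilon,\quad \rho d\eta\le4\varepsilon,\quad \frac{L\eta}{q\alpha}=\varepsilon,\quad \frac\zeta{q\alpha T}\le11\varepsilon,\quad \sigma(d\alpha)^{1/p'}\le\varepsilon.$$
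The right side of (2) is at most $3\cdot32\varepsilon+10\cdot13\varepsilon=226\varepsilon$. The expected number of samples is
$$3b+qT\le6K+1+\frac{KL\Delta}{\varepsilon^2}\le\frac{8KL\Delta}{\varepsilon^2}.\qquad∎$$

### C.3 Proof of Proposition 1

**Complex coordinates.** For $z,w\in\mathbb C$, let $[z,w]$ be the real $2\times2$ matrix of the map $x\mapsto zx+w\bar x$. Its singular values are $|z|+|w|$ and $\big||z|-|w|\big|$, and
$$\langle[z,w],[z',w']\rangle=2\operatorname{Re}\big(z\overline{z'}+w\overline{w'}\big).$$
These formulas have three consequences.

- The nuclear norm is $2\max\{|z|,|w|\}$.
- The matrix sign is $[0,w/|w|]$ if $|w|>|z|$, and $[z/|z|,0]$ if $|z|>|w|$.
- If $zw\ne0$, the top singular value is simple and $u_1v_1^\top=\frac12[z/|z|,w/|w|]$.

In these coordinates, $C=[7+i,2]$ and $W^\star=[(7+i)/\sqrt{50},0]$.

**Stationary points and part 1.** The smaller singular value of $C$ is $\sqrt{50}-2>5$. So $C$ is at nuclear distance more than $5$ from every matrix of rank at most one. This proves part 1, because $\nabla_{\mathcal M}\mathcal L=-C+\langle C,\Theta\rangle\Theta$ with $\Theta$ of rank one.

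If $s(W)=0$, then $C$ is a limit of normals at $W$, and these eventually have rank two. Lemma 1 gives $\langle C,W\rangle=\|C\|_*$. Since $C$ is invertible, this forces $W=W^\star$. Conversely, $W^\star$ is the projection of $W^\star+C$, so $s(W^\star)=0$.

**Part 2.** Let $r=\eta/\sqrt3\in(0,1)$ and $W^\pm=[1-r,\,re^{\pm i\pi/3}]$. Both points lie on the sphere and have a simple top singular value. Their unit normals are $\Theta^\pm=\frac12[1,e^{\pm i\pi/3}]$, and $\langle C,\Theta^\pm\rangle=8$. Therefore
$$\nabla_{\mathcal M}\mathcal L(W^\pm)=-C+8\Theta^\pm=[-3-i,\ \pm2\sqrt3\,i].$$
Since $\sqrt{12}>\sqrt{10}$, the matrix sign of this gradient is $[0,\pm i]$. The momentum is always a positive multiple of $-C$, so (4) uses exactly this direction. The step gives
$$W^\pm-\eta[0,\pm i]=\Big[1-r,\ \frac r2\pm i\Big(\frac{\sqrt3}2r-\sqrt3\,r\Big)\Big]=W^\mp.$$
This point is already on the sphere, so neither return map changes it.

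Finally, $\|\nabla_{\mathcal M}\mathcal L(W^\pm)\|_*=4\sqrt3$. The hypersurface form of (1) gives $s(W^\pm)\ge2\sqrt3$. Also,
$$\|W^\pm-W^\star\|_2\ge\big|1-r-(7+i)/\sqrt{50}\big|\ge1/\sqrt{50}.\qquad∎$$

### C.4 Proof of Theorem 2

In this subsection, $\|\cdot\|$ denotes the Euclidean norm of a vector.

**The chain.** Fix smooth nondecreasing functions $\psi,\varphi:\mathbb R\to[0,1]$ such that

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$;
- $\varphi=0$ on $(-\infty,-2]$, $\varphi=1$ on $[2,\infty)$, and $\varphi'\ge\frac14$ on $[-1,1]$.

For $x\in\mathbb R^k$, with the convention $x_0=1$, let
$$f_j(x)=\psi(-x_{j-1})\varphi(-x_j)-\psi(x_{j-1})\varphi(x_j),\qquad f=\sum_{j=1}^kf_j,$$
and set $f_{k+1}=0$. Then $|f|\le k$. The Hessian of $f$ is tridiagonal with uniformly bounded entries. So there is an absolute constant $A\ge1$ such that $\nabla f$ is $A$-Lipschitz and $\|\nabla f_j\|\le A$ for all $j$.

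The partial derivatives are
$$-\partial_jf=\psi(-x_{j-1})\varphi'(-x_j)+\psi(x_{j-1})\varphi'(x_j)+\psi'(-x_j)\varphi(-x_{j+1})+\psi'(x_j)\varphi(x_{j+1}),$$
where the last two terms are absent for $j=k$. All four terms are nonnegative. We need three properties.

- **(F1)** If $|x_k|<1$, then $\|\nabla f(x)\|\ge\frac14$. Indeed, at the first $j$ with $|x_j|<1$ we have $|x_{j-1}|\ge1$, so one of the first two terms is at least $\frac14$.
- **(F2)** $|\langle\nabla f(x),x\rangle|\le2\sqrt k\,\|\nabla f(x)\|$. This holds because $\partial_jf=0$ whenever $|x_j|\ge2$.
- **(F3)** Let $\pi(x)=\max\{0\le j\le k:|x_j|>\frac12\}$. Then $\nabla f_j(x)=0$ for $j>\pi(x)+1$, because $\psi$ and $\psi'$ vanish at $\pm x_{j-1}$.

By (F3), for $\chi\sim\mathrm{Bernoulli}(\theta)$ the vector
$$g(x,\chi)=\sum_{j=1}^{\pi(x)}\nabla f_j(x)+\frac\chi\theta\,\nabla f_{\pi(x)+1}(x)\tag{7}$$
is an unbiased estimate of $\nabla f(x)$. Its error has $p$-th moment at most $A^p\,\mathbb E|\chi/\theta-1|^p\le2A^p\theta^{1-p}$. The error is zero if $\theta=1$.

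**The matrix instance.** Set
$$\mu=65\varepsilon,\qquad \lambda=\frac{A\mu}L,\qquad k=\Big\lfloor\frac{L\Delta}{2A\mu^2}\Big\rfloor,\qquad \frac1\theta=\max\Big\{1,\ d\Big(\frac\sigma{2A\mu}\Big)^{p'}\Big\}.$$
Choose $c_0$ so that $k\ge1$. Then $k\ge L\Delta/(4A\mu^2)$.

Let $Q=[Q_1\cdots Q_d]\in\mathbb R^{n\times dk}$ be uniformly distributed among matrices with orthonormal columns, with blocks $Q_i\in\mathbb R^{n\times k}$. Write $w_i\in\mathbb R^n$ for the $i$-th row of $W$. Define
$$x^i(W)=Q_i^\top w_i/\lambda,\qquad \mathcal L(W)=\frac{\mu\lambda}d\sum_{i=1}^df(x^i(W)).$$
Row $i$ of $\nabla\mathcal L$ is $\frac\mu dQ_i\nabla f(x^i)$. Let row $i$ of the stochastic gradient be $\frac\mu dQ_i\,g(x^i,\chi_i)$, with independent coins $\chi_i$.

The gradient, differences of gradients, and the noise all have mutually orthogonal rows. Their singular values are therefore their row norms. In particular,
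$$\|\nabla\mathcal L(W)\|_*=\frac\mu d\sum_i\|\nabla f(x^i)\|.\tag{8}$$
Since $\|w_i-w_i'\|\le\|W-W'\|_2$, the smoothness constant is at most $\mu A/\lambda=L$. The gap at any starting point is at most $2k\mu\lambda\le\Delta$. If $\theta<1$, the $p$-th Schatten moment of the noise is at most
$$d\,(\mu/d)^p\cdot2A^p\theta^{1-p}\le(2A\mu)^p(d\theta)^{1-p}=\sigma^p.$$
Thus every $Q$ gives an admissible instance.

**Normals cannot cancel the gradient.** Let $r_0=2\lambda\sqrt k\le\sqrt{2A\Delta/L}$, and take $C_0=2\sqrt{2A}$. We claim that
$$s(W)\ge\tfrac14\|\nabla\mathcal L(W)\|_*\qquad\text{for all }W\in\mathcal M.\tag{9}$$
Write $\Gamma=\nabla\mathcal L(W)$ and $O=\operatorname{msign}(\Gamma)$. The matrix $O$ is obtained by normalizing the nonzero rows of $\Gamma$. Applying (F2) row by row gives
$$|\langle\Gamma,W\rangle|\le r_0\|\Gamma\|_*,\qquad |\langle O,W\rangle|\le dr_0.$$

On the spectral sphere, $R\ge2r_0$. For $N\in\mathcal N(W)$, Lemma 1 gives
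$$\|\Gamma\|_*-\|\Gamma+N\|_*\le\|N\|_*=\frac{|\langle N,W\rangle|}R\le\|\Gamma+N\|_*+\frac12\|\Gamma\|_*.$$
Rearranging proves (9).

On the Frobenius sphere, $\|W\|_*\ge R\ge2dr_0$. So $c=\langle O,W\rangle/\|W\|_*$ satisfies $|c|\le\frac12$. The matrix $H=O-c\operatorname{msign}(W)$ is orthogonal to $W$, and hence to every normal. Moreover, $\|H\|_2\le\frac32$ and $\langle H,\Gamma\rangle\ge\frac12\|\Gamma\|_*$. Pairing $H$ with $\Gamma+N$ gives $s(W)\ge\frac13\|\Gamma\|_*$, which proves (9).

**The chains are revealed slowly.** Suppose an algorithm makes at most $k/(16\theta)$ queries in expectation on each of these instances. Let $J=\lfloor k/(4\theta)\rfloor$. By Markov's inequality, it makes more than $J$ queries with probability at most $\frac14$.

Modify it to make exactly $J$ queries. If it finishes early, pad with unused queries. If it would make more, stop and return a fixed feasible point. Regard the output as query number $J+1$.

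Let $\chi_{i,t}$ be the coin of row $i$ at query $t$, and put
$$\nu_{i,t}=\min\{k,\ \chi_{i,1}+\dots+\chi_{i,t}\},\qquad \nu_{i,0}=0.$$
Consider an auxiliary run with the same $Q$, seed and coins. At query $t$ it evaluates (7) with $\pi(x^i)$ replaced by
$$\max\{0\le j\le\nu_{i,t-1}:|x^i_j|>\tfrac12\}.$$
Since $f_j$ involves only coordinates $j-1$ and $j$, this response uses only the first $\nu_{i,t}$ columns of each $Q_i$.

Condition on the seed and all the coins. By induction, query $t$ of the auxiliary run is a function of the first $\nu_{i,t-1}$ columns of the blocks $Q_i$. Given these columns, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n-dk$. Every row of a feasible query has norm at most $R$. Chebyshev's inequality gives, at query $t$ and for $j>\nu_{i,t-1}$,
$$\mathbb P\big(|x^i_j|>\tfrac12\big)\le\frac{4R^2}{\lambda^2(n-dk)}.$$

Take $n\ge dk+16(J+1)dkR^2/\lambda^2$. By a union bound over $t\le J+1$, $i$ and $j$, none of these events occurs with probability at least $\frac34$. In that case the replaced index equals $\pi(x^i)$ at every query, so the auxiliary and true runs coincide by induction. The output then satisfies $|x^i_k|\le\frac12$ whenever $\nu_{i,J}<k$.

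**Conclusion.** For each $i$, Markov's inequality gives $\mathbb P(\nu_{i,J}=k)\le J\theta/k\le\frac14$. We have now identified three failure events, each of probability at most $\frac14$. Hence, for each $i$, the output of the original algorithm satisfies $|x^i_k(\widehat W)|\le\frac12$ with probability at least $\frac14$.

By (9), (8) and (F1),
$$\mathbb E\,s(\widehat W)\ge\frac14\cdot\mu\cdot\frac14\cdot\frac14=\frac{65}{64}\,\varepsilon>\varepsilon.$$
This expectation includes the choice of $Q$, so the algorithm fails on some fixed $Q$. A successful algorithm must therefore make, on some instance, more than
$$\frac k{16\theta}\ge c_p\,\frac{L\Delta}{\varepsilon^2}\Big(1+d\,(\sigma/\varepsilon)^{p'}\Big)$$
queries in expectation. ∎
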